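# A Short Proof of the Generalization Guarantee for Neural Risk Limiting Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—Neural risk limiting dispatch (RLD) trains a norm-constrained neural network (NN) on the two-stage dispatch cost. Chen and Qin state that its excess cost is of order $M^{-1/2}$ with high probability, where $M$ is the sample size. This paper gives a short proof of this guarantee. The proof replaces each sample by a Gaussian linear function of the weights, after which the Cauchy–Schwarz inequality handles the whole NN at once. It needs no Rademacher complexity, layerwise contraction, covering numbers, or sensitivity theory for linear programs. The original inequality requires a correction: single-bus examples show that it is false when asserted for all sample sizes and confidence levels. We prove a finite-sample bound under the original assumptions, with the best possible order in the confidence level. For losses of unit range, we obtain the original form with a corrected constant. We also prove the original inequality, with its assumptions and constants unchanged, for every sufficiently large sample.

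**Index Terms**—Risk limiting dispatch, deep learning, Gaussian comparison, generalization performance guarantee.

## I. Introduction

System operators must schedule generation before renewable output is known. RLD does so by balancing the day-ahead cost against the expected cost of real-time corrections [2], [3]. Extending a data-driven method for scalar decisions [4], Chen and Qin [1] learn the day-ahead decision for a power network with an NN. Their main result [1, Theorem 1] is a probably approximately correct (PAC) bound. It asserts that, with probability at least $1-\delta$, the trained NN has excess cost

$$
\Delta L(\widehat{\mathbf h})\le \frac{4(2W^{\max})^{K-\frac12}C_\ell X^{\max}+\sqrt{2\ln(2/\delta)}}{\sqrt M}. \tag{1}
$$

Here $K$ is the depth, $W^{\max}$ bounds each row of weights, $(X^{\max})^2$ bounds the second moment of the input, and $C_\ell$ is a finite constant derived from the Lipschitz continuity of the loss.

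The argument in [1] has five ingredients: a perturbation theorem for linear programs [5], a Rademacher generalization bound [6], a vector contraction inequality [7], a recursion with one scalar contraction per layer, and a complexity bound for linear predictors. Most of the work goes into following the complexity of the class through its layers. This can be avoided by treating the loss directly as a Lipschitz function of the weights.

The statement also needs attention. The derivation of (1) uses a bound for losses of unit range without assuming such a range, and it loses factors that depend on the layer widths. Under the assumptions of [1], inequality (1) can fail. We therefore do not claim it without qualification, and we show that each qualification we add is needed.

### A. Contributions and paper organization

1. We prove a PAC bound of order $M^{-1/2}$ under exactly the assumptions of [1], using one Lipschitz estimate and one elementary lemma. For losses of unit range, the bound has the form (1). The only results quoted in its proof are two textbook concentration inequalities.
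2. We use the same lemma to prove (1) as printed, with no further assumption on the data, once $M$ is sufficiently large.
3. We give examples showing that the corrections concerning width, loss range, and confidence level cannot be omitted.

Section II sets up the model, and Section III states the guarantees. Section IV presents the examples, and Section V concludes. Appendix A contains the entire proof of the main theorem. Appendices B and C prove two supplements.

### B. Other related literature

*1) Contraction inequalities:* Removing layers one at a time is the standard route to norm-based bounds for NNs [6], [8], [9]. The work closest to our proof is Maurer's [7], which extends the term-by-term replacement of Meir and Zhang [10]. The replacement idea is theirs. Our Lemma 1 can also be deduced from symmetrization, the main theorem of [7], and the second-moment calculation in [7, Section 4.3], so we do not claim that inequality as new. We prove it directly, using an independent copy of the maximizer, and apply it to the weights instead of the outputs.

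*2) Lipschitz parametrized classes:* Long and Sedghi [11] bound the Lipschitz constant of an NN in its weights by exchanging one layer at a time, and we borrow that calculation. Their analysis then uses covering numbers, and general treatments of such classes use chaining [12, Chapter 19], [13]. Lemma 1 replaces these tools.

*3) Large-sample behavior:* For a fixed distribution, rates faster than $M^{-1/2}$ are a known consequence of asymptotic equicontinuity; see [12], [14]. Appendix B obtains the case we need from Lemma 1 and a helical embedding, a classical device in metric geometry [15].

## II. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm. For a matrix, a linear map, or a tuple of matrices, it is the Frobenius norm.

### A. Network risk limiting dispatch

Let $\mathbf u,\mathbf d\in\mathbb R^{N_{\rm B}}$ be the day-ahead dispatch and the realized net demand at $N_{\rm B}$ buses. Under the DC power flow model, phase angles $\boldsymbol\theta$ require the real-time adjustment $\mathbf B\boldsymbol\theta+\mathbf d-\mathbf u$. The RLD loss of [1] is therefore

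$$
\ell(\mathbf u,\mathbf d)=\boldsymbol\alpha^\intercal\mathbf u+\min_{-\mathbf f^{\max}\le\mathbf F\boldsymbol\theta\le\mathbf f^{\max}}\boldsymbol\beta^\intercal(\mathbf B\boldsymbol\theta+\mathbf d-\mathbf u)_+ . \tag{2}
$$

Here $\boldsymbol\alpha$ and $\boldsymbol\beta\ge\mathbf 0$ are the unit costs of the two stages, $\mathbf F\boldsymbol\theta$ gives the line flows, and $\mathbf f^{\max}\ge\mathbf 0$ gives their limits.

### B. Neural risk limiting dispatch

The hypothesis class $\mathcal H$ consists of the maps

$$
\mathbf h(\mathbf x)=\mathbf W^K\phi\big(\cdots\mathbf W^2\phi(\mathbf W^1\mathbf x)\big),
$$

where $\mathbf x\in\mathbb R^p$ is the day-ahead information, $\phi$ is the ReLU, and every row of every $\mathbf W^k$ has norm at most $W^{\max}>0$. Matrix $\mathbf W^k$ has $N_k$ rows, with $N_K=N_{\rm B}$.

For $\mathbf z=(\mathbf x,\mathbf d)\sim\mathcal Z$, let $L(\mathbf h)=\mathbb E\,\ell(\mathbf h(\mathbf x),\mathbf d)$, understood to be finite as in [1]. Let $\mathbf h^\star$ minimize $L$ over $\mathcal H$, and put $\Delta L(\mathbf h)=L(\mathbf h)-L(\mathbf h^\star)$. The trained hypothesis $\widehat{\mathbf h}$ is any measurably chosen minimizer over $\mathcal H$ of $\sum_{m=1}^M\ell(\mathbf h(\mathbf x_m),\mathbf d_m)$. The assumptions of [1] are:

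- **A1**: The samples $\mathbf z_m=(\mathbf x_m,\mathbf d_m)$ are independent draws from $\mathcal Z$.
- **A2**: $\mathbb E\|\mathbf x\|^2\le(X^{\max})^2<\infty$.

## III. Generalization Performance Guarantee

Let $C$ be any Lipschitz constant of $\ell(\cdot,\mathbf d)$ valid for all $\mathbf d$. Appendix A shows that $\|\boldsymbol\alpha\|+\|\boldsymbol\beta\|$ is one. Define

$$
\Lambda=(W^{\max})^K\sqrt{N_1\cdots N_K},\qquad P=N_1+\sum_{k=2}^KN_kN_{k-1},
$$

$$
\Gamma=K\sqrt{2\pi P}\;C\Lambda X^{\max}.
$$

None of these depends on $M$, $\delta$, or the input dimension $p$.

**Theorem 1** (PAC bound of excess cost). *Assume **A1** and **A2**, and let $M\ge1$ and $\delta\in(0,1)$. Then $\mathbb E\,\Delta L(\widehat{\mathbf h})\le\Gamma/\sqrt M$, and with probability at least $1-\delta$,*

$$
\Delta L(\widehat{\mathbf h})\le\frac{\Gamma+C\Lambda X^{\max}\sqrt{8/\delta}}{\sqrt M}. \tag{3}
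$$

*Suppose also that, almost surely, $|\ell(\mathbf h(\mathbf x),\mathbf d)-\ell(\mathbf h^\star(\mathbf x),\mathbf d)|\le b$ for all $\mathbf h\in\mathcal H$. Then, with probability at least $1-\delta$,*

$$
\Delta L(\widehat{\mathbf h})\le\frac{\Gamma+b\sqrt{2\ln(1/\delta)}}{\sqrt M}. \tag{4}
$$

*Proof*: See Appendix A.

If $\|\mathbf x\|\le X^{\max}$ almost surely, then (4) applies with $b=2C\Lambda X^{\max}$, even for unbounded demand. This covers the data model in the experiments of [1]. Substitution into (3) and (4) gives the form (1).

**Corollary 1** (Original form and asymptotic optimality). *Assume **A1** and **A2**, and set*

$$
C_\ell=\frac{K\sqrt{2\pi P}\,\Lambda}{4(2W^{\max})^{K-\frac12}}\;C .
$$

*If the losses lie in an interval of length one, then (1) holds with probability at least $1-\delta$ for all $M$ and $\delta$. For arbitrary losses, the same is true after multiplying $C_\ell$ by $1+2/\sqrt\delta$. In particular, $\Delta L(\widehat{\mathbf h})\to0$ in probability, which is [1, Corollary 1].*

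For large training sets, no change to (1) is needed.

**Proposition 1** (Large training sets). *Fix $\ell$, $\mathcal H$, and $\mathcal Z$, and assume **A1** and **A2**. Then $\sqrt M\,\Delta L(\widehat{\mathbf h})\to0$ in probability. Hence, for each $\delta\in(0,1)$, there is an $M_0$ such that (1) holds with probability at least $1-\delta$ for all $M\ge M_0$ and any $C_\ell\ge0$, including the constant of [1].*

*Proof*: See Appendix B.

**Remark 1** (Wide hidden layers). Restoring the missing factors in the recursion of [1] gives $2^{K+3/2}\sqrt{N_{\rm B}}\,C\Lambda X^{\max}$ where we have $\Gamma$. Thus $\Gamma$ replaces $2^K\sqrt{N_{\rm B}}$ by $K\sqrt P$, which is better for deep NNs and worse for very wide hidden layers. Appendix C shows that Theorem 1 also holds with $\Gamma'=2^{K-1}\sqrt{2\pi N_{\rm B}}\,C\Lambda X^{\max}$ in place of $\Gamma$. This is always below the restored constant.

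## IV. Case Study

### A. Single-bus system

Take one bus, no lines, $\alpha=1$, and $\beta=2$. Then $\ell(u,d)=d+|u-d|$. Take $p=1$, $K=2$, and $W^{\max}=1$, so that $\Lambda=\sqrt{N_1}$. On inputs $x\ge0$, the class $\mathcal H$ consists exactly of the maps $x\mapsto\tau x$ with $|\tau|\le\Lambda$.

In the first two examples, $x=1=X^{\max}$. The demand equals $\Lambda$ with probability $(1+\gamma)/2$ and equals $0$ otherwise, where $0<\gamma<1$. The optimal slope is $\tau=\Lambda$. If more than half of the sampled demands are zero, training returns their unique median $\tau=0$, whose excess cost is $\gamma\Lambda$.

### B. Necessity of the corrections

*1) Neuron number:* Let $M$ be odd and $\gamma=1/(3\sqrt M)$. For unbiased demands, zeros are in the majority with probability $1/2$. The relative entropy of the biased sample with respect to the unbiased one is at most $M\gamma^2$. By Pinsker's inequality [16], the probability of any event changes by at most $\sqrt{M\gamma^2/2}<1/4$. Hence

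$$
\mathbb P\left(\Delta L(\widehat{\mathbf h})=\frac{\sqrt{N_1}}{3\sqrt M}\right)>\frac14 .
$$

The constant $C_\ell$ in [1] depends only on the costs and the second-stage program. For every odd $M$ and every $\delta\le1/4$, inequality (1) with that constant therefore fails once $N_1$ is large.

*2) Loss range:* Fix $N_1=36$ and $\gamma=1/3$. With probability $3^{-M}$, all sampled demands are zero and the excess cost is $2$. At $\delta=4^{-M}$, the right side of (1) tends to $\sqrt{2\ln4}<2$. So (1) fails on this one bounded instance for *every* finite $C_\ell$ independent of $M$ and $\delta$. The factor $b$ in (4) cannot be dropped, and $M_0$ in Proposition 1 must depend on $\delta$.

*3) Confidence level:* Let $N_1=1$ and $M\ge2$. Let $(x,d)=(M,0)$ with probability $M^{-2}$, and $(x,d)=(1,1)$ otherwise. Then $\mathbb Ex^2\le2$, and up to an additive constant,

$$
L(\tau)=(1-M^{-2})|\tau-1|+|\tau|/M .
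$$

Thus $\tau=0$ has excess cost $1-M^{-2}-M^{-1}\ge1/4$. If the sample contains $j\ge1$ copies of $(M,0)$, training minimizes $(M-j)|\tau-1|+jM|\tau|$ and returns $\tau=0$. This has probability at least $1-e^{-1/M}>1/(2M)$.

A bound $q(\delta)/\sqrt M$ valid for all distributions with $\mathbb Ex^2\le2$ must therefore satisfy $q(\delta)\ge(32\delta)^{-1/2}$ at $\delta=1/(2M)$. The order $\delta^{-1/2}$ in (3) cannot be improved under **A1** and **A2**.

## V. Conclusions

The generalization guarantee for neural RLD follows from a single comparison in weight space. This yields a finite-sample bound under the assumptions of [1], the form (1) for losses of unit range, and (1) itself for large samples. The unrestricted statement of (1) is false. As in [1], the results concern an exact training minimizer and compare it with the best NN in the same class. We do not claim that the factor $K\sqrt P$ is optimal.

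## Appendix A

*Proof of Theorem 1*: We show that the loss is Lipschitz in the weights, bound the expected excess cost, and then bound its deviation.

### 1) Lipschitz continuity in the weights

The feasible set in (2) is nonempty and does not depend on $\mathbf u$. So $\ell(\cdot,\mathbf d)$ is a minimum of $(\|\boldsymbol\alpha\|+\|\boldsymbol\beta\|)$-Lipschitz functions and inherits that constant.

Put $\mathbf V^k=\mathbf W^k/(W^{\max}\sqrt{N_k})$, so that $\|\mathbf V^k\|\le1$. The tuples $\mathbf v=(\mathbf V^1,\dots,\mathbf V^K)$ form a compact set $\mathcal V$ on which $\|\mathbf v\|\le\sqrt K$, and

$$
\mathbf h_{\mathbf v}(\mathbf x)=\Lambda\mathbf V^K\phi\big(\cdots\phi(\mathbf V^1\mathbf x)\big).
$$

The maps $\mathbf V^k$ and $\phi$ are 1-Lipschitz and fix the origin. Hence $\|\mathbf h_{\mathbf v}(\mathbf x)\|\le\Lambda\|\mathbf x\|$, and exchanging one matrix at a time gives

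$$
\|\mathbf h_{\mathbf v}(\mathbf x)-\mathbf h_{\mathbf v'}(\mathbf x)\|\le\Lambda\Big(\|(\mathbf V^1-\mathbf V'^1)\mathbf x\|+\|\mathbf x\|\sum_{k=2}^K\|\mathbf V^k-\mathbf V'^k\|\Big).
$$

In particular, the expected and training costs are continuous on $\mathcal V$, so their minimizers exist.

Define $f(\mathbf v,\mathbf z)=\ell(\mathbf h_{\mathbf v}(\mathbf x),\mathbf d)-\ell(\mathbf h^\star(\mathbf x),\mathbf d)$ and the linear map

$$
\mathbf T_{\mathbf z}\mathbf v=\sqrt K\,C\Lambda\,\big(\mathbf V^1\mathbf x,\ \|\mathbf x\|\mathbf V^2,\dots,\|\mathbf x\|\mathbf V^K\big)\in\mathbb R^P .
$$

Each of its $P$ rows has norm $\sqrt K\,C\Lambda\|\mathbf x\|$. Applying Cauchy–Schwarz to the $K$ terms above gives

$$
|f(\mathbf v,\mathbf z)-f(\mathbf v',\mathbf z)|\le\|\mathbf T_{\mathbf z}\mathbf v-\mathbf T_{\mathbf z}\mathbf v'\| . \tag{5}
$$

### 2) Upper bound of the expected excess cost

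**Lemma 1** (Gaussian replacement). *Let $\mathcal V$ be any compact subset of a Euclidean space with $\|\mathbf v\|\le R$ on $\mathcal V$. Let $f$ be integrable in $\mathbf z$ and satisfy (5) for linear maps with $\mathbb E\|\mathbf T_{\mathbf z}\|^2\le\sigma^2$. Write $\bar f(\mathbf v)=\mathbb Ef(\mathbf v,\mathbf z)$. Under **A1**,*

$$
Z:=\max_{\mathbf v\in\mathcal V}\frac1M\sum_{m=1}^M\big[\bar f(\mathbf v)-f(\mathbf v,\mathbf z_m)\big]
\quad\text{satisfies}\quad
\mathbb EZ\le R\sigma\sqrt{\frac{2\pi}{M}} .
$$

*Proof*: By continuity and monotone convergence, we may take $\mathcal V$ finite. Let $\boldsymbol\xi$ be a standard Gaussian vector independent of $\mathbf z$, and put $Y(\mathbf v)=\sqrt{2\pi}\,\boldsymbol\xi^\intercal\mathbf T_{\mathbf z}\mathbf v$. We claim that every fixed function $A:\mathcal V\to\mathbb R$ satisfies

$$
\mathbb E\max_{\mathbf v}\big[A(\mathbf v)+\bar f(\mathbf v)-f(\mathbf v,\mathbf z)\big]\le\mathbb E\max_{\mathbf v}\big[A(\mathbf v)+Y(\mathbf v)\big]. \tag{6}
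$$

Let $\mathbf a=\mathbf a(\mathbf z)$ be the maximizer on the left, with ties broken in a fixed order. Let $\mathbf a'$ have the same law as $\mathbf a$ and be independent of $(\mathbf z,\boldsymbol\xi)$. Then $\mathbb E\bar f(\mathbf a)=\mathbb E\bar f(\mathbf a')=\mathbb Ef(\mathbf a',\mathbf z)$. By (5), the left side of (6) is at most

$$
\mathbb EA(\mathbf a)+\mathbb E\|\mathbf T_{\mathbf z}\mathbf a-\mathbf T_{\mathbf z}\mathbf a'\| . \tag{7}
$$

On the right side, keep only the candidates $\mathbf a$ and $\mathbf a'$, and average over $\boldsymbol\xi$ first. We use $\max\{s,t\}=\frac12(s+t)+\frac12|s-t|$, together with the fact that a centered Gaussian $G$ and a constant $c$ satisfy

$$
\mathbb E|G+c|=\tfrac12\mathbb E\big(|G+c|+|G-c|\big)\ge\mathbb E|G|=\sqrt{2\operatorname{Var}(G)/\pi}.
$$

With $G=Y(\mathbf a)-Y(\mathbf a')$, this gives

$$
\mathbb E_{\boldsymbol\xi}\max_{\mathbf v}\big[A(\mathbf v)+Y(\mathbf v)\big]\ge\frac{A(\mathbf a)+A(\mathbf a')}2+\|\mathbf T_{\mathbf z}\mathbf a-\mathbf T_{\mathbf z}\mathbf a'\| .
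$$

The expectation of the last expression is (7), which proves (6).

Now apply (6) to the $M$ summands of $MZ$ in turn, using independent Gaussian vectors $\boldsymbol\xi_m$. At each step, condition on the other summands and let $A$ be their sum. We obtain

$$
M\,\mathbb EZ\le\sqrt{2\pi}\;\mathbb E\max_{\mathbf v}\sum_m\boldsymbol\xi_m^\intercal\mathbf T_{\mathbf z_m}\mathbf v
\le\sqrt{2\pi}\,R\;\mathbb E\Big\|\sum_m\mathbf T_{\mathbf z_m}^\intercal\boldsymbol\xi_m\Big\| . \tag{8}
$$

The vectors in the last sum are independent and centered, each with second moment at most $\sigma^2$. The expected norm is therefore at most $\sigma\sqrt M$. ∎

For neural RLD, $\bar f(\mathbf v)=\Delta L(\mathbf h_{\mathbf v})$, and the trained weights satisfy $\sum_mf(\widehat{\mathbf v},\mathbf z_m)\le0$. Lemma 1, with $R=\sqrt K$ and $\sigma=\sqrt{KP}\,C\Lambda X^{\max}$, yields

$$
0\le\Delta L(\widehat{\mathbf h})\le Z,\qquad \mathbb EZ\le\Gamma/\sqrt M . \tag{9}
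$$

### 3) PAC upper bound of the excess cost

Let $Z_m$ be the value of $Z$ when $\mathbf z_m$ is replaced by an independent copy $\mathbf z_m'$. We use two standard facts about functions of independent variables [16, Theorems 3.1 and 6.2]:

- *Efron–Stein:* $\operatorname{Var}Z\le\frac12\sum_m\mathbb E(Z-Z_m)^2$.
- *McDiarmid:* if changing any one sample changes $Z$ by at most $c$, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-2t^2/(Mc^2)}$ for $t>0$.

Since $|f(\mathbf v,\mathbf z)|\le2C\Lambda\|\mathbf x\|$, we have $|Z-Z_m|\le2C\Lambda(\|\mathbf x_m\|+\|\mathbf x_m'\|)/M$. Hence $\operatorname{Var}Z\le8(C\Lambda X^{\max})^2/M$, and (3) follows from (9) and Chebyshev's inequality.

If $|f|\le b$, take $c=2b/M$ and $t=b\sqrt{2\ln(1/\delta)/M}$ in McDiarmid's inequality. Together with (9), this gives (4). ∎

## Appendix B

*Proof of Proposition 1*: We apply Lemma 1 to pairs of nearby weights. Let $n$ be the number of weights, and fix $\rho>0$. On the compact set

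$$
\Pi=\{\mathbf s=(\mathbf v,\mathbf w)\in\mathcal V^2:\|\mathbf v-\mathbf w\|\le\rho^2\}\subset\mathbb R^{2n},
$$

define $\tilde f(\mathbf s,\mathbf z)=f(\mathbf v,\mathbf z)-f(\mathbf w,\mathbf z)$. By (5), this function is $2\|\mathbf T_{\mathbf z}\|$-Lipschitz in $\mathbf s$, and its absolute value is at most $\rho^2\|\mathbf T_{\mathbf z}\|$. Therefore

$$
|\tilde f(\mathbf s,\mathbf z)-\tilde f(\mathbf s',\mathbf z)|\le2\|\mathbf T_{\mathbf z}\|\min\{\|\mathbf s-\mathbf s'\|,\rho^2\}.
$$

Reparametrize $\Pi$ by the injective map

$$
\Phi(\mathbf s)=\rho\,\big(\mathbf s,\cos(\mathbf s/\rho),\sin(\mathbf s/\rho)\big)\in\mathbb R^{6n},
$$

where sine and cosine act coordinatewise. Then $\|\Phi(\mathbf s)\|\le\rho\sqrt{2K+2n}$, and

$$
\min\{\|\mathbf s-\mathbf s'\|,\rho^2\}\le2\|\Phi(\mathbf s)-\Phi(\mathbf s')\| .
$$

Indeed, if $\|\mathbf s-\mathbf s'\|\ge\rho$, the first block of $\Phi$ suffices. Otherwise each coordinate difference $y$ has $|y|\le\rho$ and contributes a chord of length $2\rho|\sin(y/(2\rho))|\ge|y|/2$.

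Lemma 1 thus applies to $\tilde f$ on $\Phi(\Pi)$, with the linear maps $4\|\mathbf T_{\mathbf z}\|\,\mathbf I_{6n}$. The resulting maximum $\tilde Z$ satisfies $\mathbb E\tilde Z\le c_0\rho/\sqrt M$, where $c_0$ does not depend on $\rho$ or $M$. Also $\tilde Z\ge0$, because $\Pi$ contains the pairs $(\mathbf v,\mathbf v)$.

By compactness and continuity, there is an $\varepsilon>0$, depending on $\rho$, such that every $\mathbf v$ with $\bar f(\mathbf v)<\varepsilon$ lies within $\rho^2$ of a minimizer $\mathbf w$ of $\bar f$. If $\bar f(\widehat{\mathbf v})<\varepsilon$, the corresponding pair $(\widehat{\mathbf v},\mathbf w)$ belongs to $\Pi$. At this pair, $\tilde f$ has mean $\Delta L(\widehat{\mathbf h})$ and a nonpositive sample average, so $\Delta L(\widehat{\mathbf h})\le\tilde Z$. Markov's inequality and (9) give, for every $t>0$,

$$
\mathbb P\big(\sqrt M\,\Delta L(\widehat{\mathbf h})>t\big)\le\frac{\Gamma}{\varepsilon\sqrt M}+\frac{c_0\rho}{t}.
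$$

Let $M\to\infty$ and then $\rho\to0$ to obtain convergence in probability. The choice $t=\sqrt{2\ln(2/\delta)}$ gives (1). ∎

## Appendix C

*Proof of the bound in Remark 1*: This variant uses the classical layer recursion [6], [8]. The first inequality in (8) does not use linearity in $\mathbf v$. It therefore remains valid with $C\mathbf h_{\mathbf v}(\mathbf x)$ in place of $\mathbf T_{\mathbf z}\mathbf v$. Maximizing each output separately gives

$$
M\,\mathbb EZ\le\sqrt{2\pi}\,CN_{\rm B}\,r_K,\qquad r_k:=\mathbb E\sup_{q\in\mathcal F_k}\sum_m\xi_mq(\mathbf x_m),
$$

where the $\xi_m$ are independent standard Gaussians and $\mathcal F_k$ is the class of scalar preactivations in layer $k$.

Cauchy–Schwarz gives $r_1\le W^{\max}X^{\max}\sqrt M$. A row of $\mathbf W^{k+1}$ has L1 norm at most $W^{\max}\sqrt{N_k}$, so

$$
r_{k+1}\le W^{\max}\sqrt{N_k}\;\mathbb E\sup_{q\in\mathcal F_k}\Big|\sum_m\xi_m\phi(q(\mathbf x_m))\Big|\le2W^{\max}\sqrt{N_k}\;r_k .
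$$

In the last step, removing the absolute value costs a factor of two, because $0\in\mathcal F_k$ and the $\xi_m$ are symmetric. The ReLU is then removed by the scalar contraction inequality [10]: for independent uniform signs $\epsilon_m$, a bounded set $S\subset\mathbb R^M$, and 1-Lipschitz $\phi$,

$$
\mathbb E\sup_{\mathbf t\in S}\sum_m\epsilon_m\phi(t_m)\le\mathbb E\sup_{\mathbf t\in S}\sum_m\epsilon_mt_m .
$$

We apply it with $t_m=|\xi_m|\,q(\mathbf x_m)$, conditionally on the inputs and the $|\xi_m|$. Iterating gives $\mathbb EZ\le\Gamma'/\sqrt M$, and step 3 of Appendix A is unchanged. ∎
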